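\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{OP}[Lem]{Open problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\eop}{\hfill\hbox{\rule{6pt}{6pt}}}

\begin{document}

\title{A convex order inequality for entropy production and sharp bounds for some divergences of Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Let $S$ be the log-likelihood ratio of two Markov processes with finite Jeffreys divergence, and let $\Sigma$ be its mean. We treat two cases. In the first, a stationary process, continuous in probability, is compared with its time reversal, so that $S$ is the entropy production. In the second, the processes have the same one-time marginals and their likelihood ratio is continuous in time. We prove that $S-\Gamma$ dominates $Z-\Gamma$ in the convex order, where $Z$ is normal with mean $\Sigma$ and variance $2\Sigma$, and $\Gamma$ is an independent gamma variable of shape two. The correction $\Gamma$ is optimal. This strengthens the thermodynamic uncertainty relation for entropy production to a comparison of whole distributions. For these processes we characterize the twice continuously differentiable $f$-divergences of polynomial growth which, at given Jeffreys divergence, are maximized by the Gaussian law for all prior odds. In particular, we find the best bound for the Jensen-Shannon-Tsallis divergence of order $r$ in terms of the Jeffreys-Tsallis divergence of order $q$, for $(5-\sqrt{17})/2\leq r\leq 1\leq q$. Finally, we bound the distance of $S$ from normality by its first two moments.
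\vspace{3mm}

\textbf{Keywords : } Convex order, Jeffreys divergence, Jensen-Shannon divergence, Tsallis relative entropy, Markov process, entropy production and thermodynamic uncertainty relation
\vspace{3mm}

\textbf{2020 Mathematics Subject Classification : } 94A17, 60E15, 60J25 and 82C31
\vspace{3mm}

\section{Introduction}

For $x>0$ and $q\geq 0$, $q\neq 1$, put $\ln_q x\equiv (x^{1-q}-1)/(1-q)$ and $\ln_1\equiv\log$, and let $\exp_q$ be the inverse function. The Tsallis relative entropy of two equivalent probability measures is
\begin{equation}
D_q(P\|Q)\equiv-\int \ln_q\frac{dQ}{dP}\,dP .
\end{equation}
For $q=1$ it is the Kullback-Leibler information. It has two natural symmetrizations, the Jeffreys-Tsallis divergence
\begin{equation}
J_q(P\|Q)\equiv D_q(P\|Q)+D_q(Q\|P)
\end{equation}
and the Jensen-Shannon-Tsallis divergence
\begin{equation}
JS_r(P\|Q)\equiv\frac12 D_r\Big(P\Big\|\frac{P+Q}{2}\Big)+\frac12 D_r\Big(Q\Big\|\frac{P+Q}{2}\Big).
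\end{equation}
For finite distributions and $0\leq r\leq q$, Furuichi and Mitroi \cite{FM} proved
\begin{equation}
JS_r(P\|Q)\leq-\ln_r\frac{1+\exp_q\left(-\frac12J_q(P\|Q)\right)}{2}. \label{fm}
\end{equation}
The case $r=q=1$ is due to Crooks \cite{Cro}.

Crooks' inequality comes from nonequilibrium physics. If $P$ and $Q$ are the laws of the forward and the reversed trajectories, then $S=\log(dP/dQ)$ is the entropy production, $J_1/2$ is the mean dissipation, and $JS_1$ is the information that one trajectory carries about the direction of time. Feng and Crooks \cite{FC} displayed their bound together with the curve of linear response, on which $S$ is distributed as
\begin{equation}
Z_\Sigma\sim N(\Sigma,2\Sigma),\qquad \Sigma=\E S .
\end{equation}

For arbitrary $P$ and $Q$, the optimal relations between two $f$-divergences are governed by two-point distributions \cite{HV}. Markov steady states in continuous time obey further constraints, namely
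\begin{equation}
\Var S\geq 2\Sigma,\qquad \E e^{-\lambda S}\geq \E e^{-\lambda Z_\Sigma}\quad(\lambda\in\R). \label{tur}
\end{equation}
These are the thermodynamic uncertainty relation and the quadratic large deviation bound, written for $S$. They were found for long times in \cite{BS,GHPE}. For finite times they were conjectured in \cite{PRS} and proved for finite chains in \cite{HG}. They have versions for all currents, but they test the law of $S$ only with quadratic and exponential functions. The work closest to ours is that of Pigolotti, Neri, Rold\'an and J\"ulicher \cite{PNRJ}. For Langevin steady states, they wrote $S$ as a Brownian motion with drift evaluated at a random time $\tau$, and they proved $\Var S=2\Sigma+\Var\tau$.

In this paper we show that (\ref{tur}) is part of a comparison of distributions. For the two classes of Markov processes in Definition \ref{pair}, every convex function $\varphi$ satisfies
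\begin{equation}
\E\varphi(S-\Gamma)\geq\E\varphi(Z_\Sigma-\Gamma), \label{intro}
\end{equation}
where $\Gamma$ is independent and has the fixed density $ye^{-y}$, $y>0$. The first class consists of stationary processes, continuous in probability and with finite mean entropy production, on an arbitrary Polish space. The second allows time-dependent dynamics, but requires equal marginals and a continuous likelihood ratio. Section 2 proves (\ref{intro}) and the optimality of $\Gamma$. Section 3 gives the resulting inequalities for divergences, including the sharp form of (\ref{fm}) for these processes when $(5-\sqrt{17})/2\leq r\leq1\leq q$. Section 4 gives new uncertainty relations.

\section{Markov pairs and the convex order}

Throughout, $P$ and $Q$ are laws of processes $(X_t)_{0\leq t\leq T}$ with values in a Polish space. Expectations are taken under $P$ unless indicated otherwise.

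\begin{Def}\label{pair}
Suppose that $J_1(P\|Q)<\infty$, and put $S\equiv\log(dP/dQ)$ and $\Sigma\equiv\E S$. We call $(P,Q)$ a Markov pair if one of the following conditions holds.
\begin{itemize}
\item[(R)] $P$ and $Q$ are the laws of $(X_t)_{0\leq t\leq T}$ and $(X_{T-t})_{0\leq t\leq T}$, where $(X_t)_{t\geq0}$ is a stationary Markov process which is continuous in probability.
\item[(C)] The process is Markov, not necessarily homogeneous in time, under both $P$ and $Q$. For each $t$ the law of $X_t$ is the same under both. The log-likelihood ratio $S_t$ of $(X_v)_{v\leq t}$ has a version which is continuous in $t$.
\end{itemize}
\end{Def}

Condition (C) covers diffusions related by Girsanov's formula whose drifts differ by a field that does not affect the marginals. Such a pair arises when one reverses the housekeeping part of the velocity of a driven system, in the sense of \cite{MN,DSI}.

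In case (R), reversal of paths exchanges $P$ and $Q$, and condition (C) is symmetric in $P$ and $Q$. Hence whatever we prove about the law of $S$ under $P$ also holds for $-S$ under $Q$. The stationary motion $dX=v\,dt+\sqrt2\,dB$ on a circle and its reversal form a pair of both types. For this pair, which we call the \textit{Gaussian pair}, $S$ has the law of $Z_\Sigma$ with $\Sigma=v^2T$.

\subsection{The comparison theorem}

For integrable random variables, $U\cx V$ means that $\E\varphi(U)\leq\E\varphi(V)$ for all convex $\varphi:\R\to\R$. If $\E U=\E V$, this is equivalent to $\E(u-U)_+\leq\E(u-V)_+$ for all $u$ \cite[Section 3.A]{SS}. Let $\Gamma$ have density $ye^{-y}$ on $(0,\infty)$ and be independent of everything else. Put
\begin{equation}
\rho(s)\equiv\E(s+\Gamma)_+=(2+|s|)\,e^{(s-|s|)/2}.
\end{equation}
For any random variable $S$ with mean $\Sigma\geq0$, the relation $Z_\Sigma-\Gamma\cx S-\Gamma$ is then equivalent to
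\begin{equation}
\E\rho(u-S)\geq\E\rho(u-Z_\Sigma)\qquad\text{for all }u\in\R. \label{put}
\end{equation}

In this subsection $p>0$, $\lambda$ is purely imaginary, and
\begin{equation}
\omega\equiv p+\lambda(1-\lambda).
\end{equation}
Let $\mathcal P$ be the set of functions of $(p,\lambda)$ of the form $\int e^{-pt-\lambda s}\,\gamma(dt,ds)$, where $\gamma$ is a positive measure on $[0,\infty)\times\R$ and the integral converges absolutely for every $p>0$. Such a function determines $\gamma$. The set $\mathcal P$ is closed under sums, products and convergent positive mixtures.

The following lemma reduces (\ref{put}) to the construction of a suitable random time.

\begin{Lem}\label{core}
Let $S$ have mean $\Sigma\geq0$. Suppose that there is a random variable $\tau\geq0$ such that
\begin{equation}
\E e^{-p\tau-\lambda S}=1-\omega\Sigma+\omega^2\hat\gamma(p,\lambda)\quad\text{with }\hat\gamma\in\mathcal P. \label{second}
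\end{equation}
Then (\ref{put}) holds.
\end{Lem}

\textit{Proof}: Let $n_t$ be the density of $Z_t$, and put $g(dt,ds)=n_t(s)\,dt\,ds$. The measures $g$ and $tg$ have the transforms $1/\omega$ and $1/\omega^2$. Let $\mu$ be the law of $(\tau,S)$. Dividing (\ref{second}) by $\omega^2$, we obtain
\[
(tg)*\mu+\Sigma g=tg+\gamma .
\]
Thus $(tg)*\mu\geq(t-\Sigma)g$ on $\{t>\Sigma\}$. Since the left side is a positive measure,
\begin{equation}
(tg)*\mu\geq(t-\Sigma)_+\,g . \label{spacetime}
\end{equation}
We now integrate out $t$. With $\zeta=\sqrt{p+1/4}$ we have
\[
\int_0^\infty e^{-pt}n_t(s)\,dt=\frac{e^{s/2-\zeta|s|}}{2\zeta},
\]
and differentiation at $p=0$ gives $\int_0^\infty t\,n_t(s)\,dt=\rho(s)$. So the second marginal of the left side of (\ref{spacetime}) has density $u\mapsto\E\rho(u-S)$. That of the right side has density
\[
\int_0^\infty t\,n_{\Sigma+t}(u)\,dt=\E\rho(u-Z_\Sigma).
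\]
Both densities are continuous, and (\ref{put}) follows. \eop

\medskip
In case (C) we use the random time of \cite{PNRJ}. We apply It\^o's formula once in each direction of time, in the spirit of \cite{LZ}.

\begin{Lem}\label{cont}
Inequality (\ref{put}) holds for every pair of type (C).
\end{Lem}

\textit{Proof}: Let $\mathcal F_{v,t}$ be the completed $\sigma$-field generated by $(X_w)_{v\leq w\leq t}$, and let $L_{v,t}$ be the density of $Q$ with respect to $P$ on it. Take $A\in\mathcal F_{0,v}$ and $B\in\mathcal F_{v,t}$. The Markov property under $P$, the equality of the laws of $X_v$, and the Markov property under $Q$ give in turn
\begin{align*}
\E[L_{0,v}1_A\,L_{v,t}1_B]&=\E\big[\E(L_{0,v}1_A|X_v)\,\E(L_{v,t}1_B|X_v)\big]\\
&=\E_Q\big[Q(A|X_v)\,Q(B|X_v)\big]=Q(A\cap B).
\end{align*}
Hence $L_{v,t}=e^{-(S_t-S_v)}$. Also $S_0=0$. It follows that $e^{-S_t}$ is a positive continuous martingale for $(\mathcal F_{0,t})$, and that $e^{-(S_T-S_{T-t})}$ is one for $(\mathcal F_{T-t,T})$.

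Let $2\tau_t$ be the quadratic variation of $(S_v)$ on $[0,t]$. It is a limit in probability of sums of squared increments. So $\tau_t-\tau_v$ is $\mathcal F_{v,t}$-measurable, and the reversed process has quadratic variation $2(\tau_T-\tau_{T-t})$. By It\^o's formula,
\[
M_t\equiv S_t-\tau_t\qquad\text{and}\qquad M_T-M_{T-t}
\]
are local martingales for the respective filtrations.

Let $\kappa\leq T$ be a stopping time up to which $M$ is bounded. Jensen's inequality gives $\E\tau_\kappa=\E S_\kappa\leq\Sigma$. Thus $M$ is a square integrable martingale and $\E\tau_T=\Sigma$.

Put $Y_{v,t}=\exp\{-p(\tau_t-\tau_v)-\lambda(S_t-S_v)\}$. Then $|Y_{v,t}|\leq1$, and the integral of $|Y_{v,t}|$ against $d\tau$ in either variable is at most $1/p$. The local martingales that occur below are therefore bounded. The forward It\^o formula reads $dY_{0,t}=-Y_{0,t}(\lambda\,dM_t+\omega\,d\tau_t)$, whence
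\begin{equation}
\E Y_{0,T}=1-\omega\,\E\int_0^TY_{0,t}\,d\tau_t . \label{forward}
\end{equation}
The same formula for the reversed process, run from a fixed time $t$ back to $0$, shows that
\[
R_t\equiv Y_{0,t}+\omega\int_0^tY_{v,t}\,d\tau_v\qquad\text{satisfies}\qquad\E(R_t|\mathcal F_{t,T})=1 .
\]
Consequently $\E\sum_iR_{t_i}(\tau_{t_{i+1}}-\tau_{t_i})=\Sigma$ for every partition of $[0,T]$. Since $R$ is bounded and continuous, dominated convergence gives $\E\int_0^TR_t\,d\tau_t=\Sigma$. Substituting this into (\ref{forward}), we get
\[
\E Y_{0,T}=1-\omega\Sigma+\omega^2\,\E\int_0^T\!\!\int_0^tY_{v,t}\,d\tau_v\,d\tau_t .
\]
The last expectation belongs to $\mathcal P$, so Lemma \ref{core} applies. \eop

\medskip
For a jump process we construct the random time. The construction is suggested by the cable system of a graph (see e.g.\ \cite{Lup}), on which a Brownian particle moves along the edges. Here the length of an edge is the absolute value of its affinity.

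\begin{Lem}\label{finite}
Consider a stationary Markov jump process on a finite set, with invariant law $\pi>0$ and rates $\phi_{xy}/\pi_x$ for $x\neq y$. Assume that $\phi_{xy}>0$ if and only if $\phi_{yx}>0$. Let $S_t$ be the sum of the affinities $a_{xy}=\log(\phi_{xy}/\phi_{yx})$ over the jumps $x\to y$ in $[0,t]$. Then $S=S_T$ satisfies (\ref{put}) with $\Sigma=\E S$.
\end{Lem}

\textit{Proof}: Put $\zeta=\sqrt{p+1/4}$ and $\eta=1/2-\lambda$, so that $\omega=\zeta^2-\eta^2$. For real $a$ and $0\leq v\leq1$ define
\[
h_a=\frac{\zeta a}{\sinh\zeta a},\qquad k_a=\zeta a\coth\zeta a,\qquad e_a(v)=\frac{\sinh(\zeta a(1-v))}{\sinh\zeta a},
\]
taking limits when $a=0$. Let $G_a(v,w)$ be the Green function of $-d^2/dv^2+\zeta^2a^2$ on $[0,1]$ with zero boundary values.

The product formula for $\sinh$ shows that $h_a$ and $e_a(v)$ are completely monotone in $p$. So is $G_a(v,w)$, being a Laplace transform of the Dirichlet heat kernel. All three are therefore Laplace transforms of positive measures. The expansion $b\coth b=1+\sum_{n\geq1}2b^2/(b^2+n^2\pi^2)$ shows that $k_a-k_a|_{p=0}$ is the Laplace exponent of a subordinator.

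Two integrations by parts give
\begin{equation}
k_a+\eta a-h_ae^{\eta a}=\omega a^2\int_0^1e_a(v)e^{\eta av}\,dv . \label{id1}
\end{equation}
We also have
\[
\omega a^2\int_0^1G_a(v,w)e^{\eta aw}\,dw=e^{\eta av}-e_a(v)-e^{\eta a}e_a(1-v),
\]
because both sides solve the same boundary value problem. Multiplying by $\omega a^2e^{-\eta av}$, integrating, and using (\ref{id1}) for $\eta$ and for $-\eta$, we obtain
\begin{equation}
2(k_a-h_a\cosh\eta a)=\omega a^2-\omega^2a^4\int_0^1\!\!\int_0^1G_a(v,w)e^{\eta a(w-v)}\,dv\,dw . \label{id2}
\end{equation}

Let $c_{xy}=(\phi_{xy}-\phi_{yx})/a_{xy}$, with $c_{xy}=\phi_{xy}$ if $a_{xy}=0$. We set $c_{xy}=a_{xy}=0$ if $x=y$ or $\phi_{xy}=0$. Then $c$ is symmetric and nonnegative, and stationarity gives
\begin{equation}
\sum_yc_{xy}a_{xy}=0,\qquad \sum_yc_{xy}k_{a_{xy}}\big|_{p=0}=\sum_{y\neq x}\phi_{xy},\qquad \Sigma=\frac T2\sum_{x,y}c_{xy}a_{xy}^2 . \label{balance}
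\end{equation}

Given the trajectory, we build $\tau_t$ from independent contributions. Each jump $x\to y$ adds a variable with Laplace transform $h_a/(h_a|_{p=0})$, where $a=a_{xy}$. While the process stays at $x$, $\tau_t$ grows as a subordinator with Laplace exponent $\pi_x^{-1}\sum_yc_{xy}(k_{a_{xy}}-k_{a_{xy}}|_{p=0})$. Note that $\phi_{xy}/(h_a|_{p=0})=c_{xy}e^{a/2}$. With $\Pi=\operatorname{diag}(\pi)$, the Feynman-Kac formula and (\ref{balance}) give
\[
\E\big[e^{-p\tau_t-\lambda S_t}1_{\{X_t=y\}}\,\big|\,X_0=x\big]=\big(e^{-t\Pi^{-1}H}\big)_{xy},
\]
where
\[
H_{xy}=\delta_{xy}\sum_zc_{xz}k_{a_{xz}}-c_{xy}h_{a_{xy}}e^{\eta a_{xy}} .
\]
In particular the entries of $e^{-t\Pi^{-1}H}$ lie in $\mathcal P$. Let $\mathbf 1$ be the vector of ones. Taylor's formula in $T$ yields
\begin{equation}
\E e^{-p\tau_T-\lambda S}=1-T\,\mathbf 1^\top H\mathbf 1+\int_0^T(T-t)\,(H^\top\mathbf 1)^\top e^{-t\Pi^{-1}H}\,\Pi^{-1}H\mathbf 1\,dt . \label{taylor}
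\end{equation}

By (\ref{id1}) and the first relation in (\ref{balance}), every entry of $H\mathbf 1$ lies in $\omega\mathcal P$. Transposing $H$ amounts to replacing $\eta$ by $-\eta$, so the same holds for $H^\top\mathbf 1$. Hence the integral in (\ref{taylor}) lies in $\omega^2\mathcal P$. Finally,
\[
\mathbf 1^\top H\mathbf 1=\sum_{x,y}c_{xy}\big(k_{a_{xy}}-h_{a_{xy}}\cosh\eta a_{xy}\big),
\]
so (\ref{id2}) and (\ref{balance}) show that $\omega\Sigma-T\,\mathbf 1^\top H\mathbf 1\in\omega^2\mathcal P$. This proves (\ref{second}), and Lemma \ref{core} applies. \eop

\medskip
We pass to general state spaces by approximation. We use the following standard fact (see e.g.\ \cite{EH}). For two equivalent probability measures, the log-likelihood ratios on increasing $\sigma$-fields converge almost surely to the one on the limiting $\sigma$-field, and the relative entropies increase to the corresponding limit.

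\begin{Lem}\label{general}
Inequality (\ref{put}) holds for every pair of type (R).
\end{Lem}

\textit{Proof}: We first note that (\ref{put}) passes to limits. Suppose that $V_n\to V$ in law, $\E V_n\to\E V$, $\E e^{-V_n}=1$, and each $V_n$ satisfies (\ref{put}) with its own mean. Since $0\leq\rho(u-s)\leq2+(u-s)_+$, the variables $\rho(u-V_n)$ are uniformly integrable. Hence $V$ satisfies (\ref{put}).

Next, let $(Y_i)_{i\geq0}$ be a stationary Markov chain on a Polish space, with marginal $\pi$. Let $m$ and $m'$ be the laws of $(Y_0,Y_1)$ and $(Y_1,Y_0)$, and assume that $d\equiv D_1(m\|m')<\infty$. Put
\[
a=\log\frac{dm}{dm'},\qquad U_k=\sum_{i=0}^{k-1}a(Y_i,Y_{i+1}).
\]
The transition kernel of the reversed chain has density $e^{-a}$ with respect to that of $Y$. Thus $U_k$ is the log-likelihood ratio of $(Y_0,\dots,Y_k)$ against its reversal, $\E e^{-U_k}=1$, and $\E U_k=kd$. We claim that $U_N$ satisfies (\ref{put}) whenever $N$ is an independent Poisson variable.

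For a finite state space the claim is Lemma \ref{finite}, with $\phi_{xy}=m(x,y)$ and $T=\E N$. In general, take increasing finite partitions which generate the Borel sets. The image of $m$ under the $l$th partition is the two-step law of a finite stationary Markov chain, once null cells are removed. Let $a_l$, $d_l$ and $U^l_k$ be the corresponding quantities. Then $a_l\to a$ almost surely and $d_l\to d$. For real $\theta$ define contractions of $L^1(\pi)$ by
\begin{align*}
K\psi&=\E\big[e^{i\theta a(Y_0,Y_1)}\psi(Y_1)\,\big|\,Y_0\big],\\
K_l\psi&=\E\big[e^{i\theta a_l(Y_0,Y_1)}\psi(Y_1)\,\big|\,\text{the cell of }Y_0\big].
\end{align*}
Dominated convergence and martingale convergence give $K_l\to K$ strongly. Therefore
\[
\E e^{i\theta U^l_k}=\int K_l^k1\,d\pi\longrightarrow\int K^k1\,d\pi=\E e^{i\theta U_k}
\]
for every $k$. So $U^l_N\to U_N$ in law and the means converge. The claim follows.

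Now take $n=2^j$ and $Y_i=X_{iT/n}$, and let $N$ have mean $n$. By continuity in probability, the dyadic samples generate the $\sigma$-field of the path up to null sets. Hence, as $j\to\infty$, the corresponding $U_n$ tends to $S$ almost surely, and $\E U_N=nd$ increases to $\Sigma$. Pinsker's inequality gives
\[
\E|U_k|\leq kd+2\,\E(e^{-U_k}-1)_+\leq kd+\sqrt{2kd}.
\]
Using stationarity, $\E|N-n|\leq\sqrt n$ and $d\leq\Sigma/n$, we find
\[
\E|U_N-U_n|\leq\Sigma n^{-1/2}+\sqrt{2\Sigma}\,n^{-1/4}\longrightarrow0 .
\]
Thus $U_N\to S$ in law, and the first paragraph completes the proof. \eop

\medskip
Lemmas \ref{cont} and \ref{general} together prove our main result.

\begin{The}\label{main}
For every Markov pair,
\begin{equation}
Z_\Sigma-\Gamma\ \cx\ S-\Gamma . \label{order}
\end{equation}
For the Gaussian pair the two sides have the same law.
\end{The}

\begin{Rem}
The continuity assumption in (C) cannot be omitted. Let the state consist of a uniformly distributed bit and a flag. The flag is raised at a uniform time in $(0,T)$. At that moment the bit is kept with probability $y\in(1/2,1)$ under $P$, and with probability $1-y$ under $Q$; otherwise it is flipped. Both processes are Markov, and they have the same marginals. However, $S=\pm a$ with $a=\log\frac{y}{1-y}$, and $\Var S/(2\Sigma)=a/\sinh a<1$. So (\ref{order}) fails for $\varphi(s)=s^2$.
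\end{Rem}

\subsection{Optimality of the correction}

Write $\partial=d/ds$ and $\mathcal L\equiv\partial^2+\partial$. By a \textit{ring walk} we mean the stationary walk on a cycle of three states, with clockwise rate $e^{a/2}$ and counterclockwise rate $e^{-a/2}$, observed during a time $T$, where $a,T>0$. It gives a pair of type (R). Here $S$ is $a$ times the net number of clockwise steps, and $\Sigma=2Ta\sinh(a/2)$.

\begin{Lem}\label{ring}
Let $F$ be smooth, with $|F(s)|\leq Ce^{C|s|}$ for some $C$. If $\E F(S)\geq\E F(Z_\Sigma)$ for all ring walks, then $\mathcal L^2F(0)\geq0$.
\end{Lem}

\textit{Proof}: As $T\to0$, the quotient $(\E F(S)-\E F(Z_\Sigma))/T$ tends to
\[
e^{a/2}F(a)+e^{-a/2}F(-a)-2\cosh(a/2)F(0)-2a\sinh(a/2)\,\mathcal LF(0).
\]
As $a\to0$, this equals $\frac{a^4}{12}\mathcal L^2F(0)+O(a^6)$. \eop

\begin{Prop}\label{optimal}
Let $V$ be an integrable random variable, independent of $S$ and $Z_\Sigma$. Then $Z_\Sigma-V\cx S-V$ for all Markov pairs if and only if $V$ has the law of $\Gamma+V'$ for some $V'$ independent of $\Gamma$.
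\end{Prop}

\textit{Proof}: The condition is sufficient, since the convex order is preserved when an independent variable is added to both sides.

Conversely, let $\chi\geq0$ be smooth with compact support, and choose $\varphi$ with $\varphi''(s)=\chi(-s)$. Lemma \ref{ring}, applied to $F(s)=\E\varphi(s-V)$, gives
\[
\E\big[((1-\partial)^2\chi)(V)\big]\geq0 .
\]
So if $\nu$ is the law of $V$, the distribution $\nu'=(1+\partial)^2\nu$ is a positive measure. Testing it with dilates of a cutoff function shows that its mass is one. The characteristic function of $\nu$ is that of $\nu'$ multiplied by $(1-i\theta)^{-2}=\E e^{i\theta\Gamma}$. \eop

\section{Sharp inequalities for divergences of Markov pairs}

\subsection{General $f$-divergences}

For a convex function $f$, the $f$-divergence is $\int f(dQ/dP)\,dP=\E f(e^{-S})$. If the prior odds of $Q$ against $P$ are $c$, the posterior odds are $ce^{-S}$. We therefore consider the whole family $\E f(ce^{-S})$, $c>0$.

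\begin{The}\label{fdiv}
Let $f:(0,\infty)\to\R$ be convex and of class $C^2$, with $|f(x)|\leq C(x^C+x^{-C})$ for some $C$. Then the inequality
\begin{equation}
\E f(ce^{-S})\leq\E f(ce^{-Z_\Sigma}) \label{fineq}
\end{equation}
holds for all Markov pairs and all $c>0$ if and only if $x^2f''(x)$ is concave.
\end{The}

\textit{Proof}: Suppose that $w(x)=x^2f''(x)$ is concave. The same is true for $x\mapsto f(cx)$, so we may take $c=1$. Since $\E e^{-S}=\E e^{-Z_\Sigma}=1$, we may subtract an affine function and assume
\[
f(x)=\int_1^x(x-y)\,w(y)\,\frac{dy}{y^2}.
\]
This expression is nonnegative, and it is linear and increasing in $w$.

If $w(x)=\min\{1,x/b\}$ with $b>0$, then $f(x)$ differs from $-\rho(\log(x/b))$ by an affine function. In this case (\ref{fineq}) is (\ref{put}) with $u=-\log b$. Any nonnegative concave $w$ on $(0,\infty)$ is an increasing limit of positive combinations of such functions. Indeed, one can interpolate linearly between $(0,0)$ and finitely many points of its graph, and continue by a constant. Monotone convergence now gives (\ref{fineq}).

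For the converse, put $F(s)=f(e^{-s})$. With $x=e^{-s}$, the operator $\mathcal L$ becomes $x^2d^2/dx^2$. By assumption, $\E F(S)\leq\E F(Z_\Sigma)$ holds for $F$ and all its translates. It then holds for all translates of $F*\chi$, where $\chi$ is a smooth probability density with compact support. Lemma \ref{ring} gives $\mathcal L^2(F*\chi)\leq0$ everywhere. This says that $(\mathcal LF)*\chi$ is concave as a function of $x$. Letting $\chi$ concentrate at $0$, we see that $w$ is concave. \eop

\begin{Cor}\label{sym}
Every Markov pair satisfies $D_1(P\|Q)=D_1(Q\|P)$, so that $\Sigma=\frac12J_1(P\|Q)$.
\end{Cor}

\textit{Proof}: The choice $f(x)=x\log x$ gives $D_1(Q\|P)\leq D_1(P\|Q)$. Now exchange $P$ and $Q$. \eop

\begin{Cor}\label{skew}
Let $0<\alpha<1$ and $M_\alpha=\alpha P+(1-\alpha)Q$. Among Markov pairs with a given Jeffreys divergence, the mutual information
\[
\alpha D_1(P\|M_\alpha)+(1-\alpha)D_1(Q\|M_\alpha)
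\]
is maximized by the Gaussian pair.
\end{Cor}

\textit{Proof}: This is an $f$-divergence with $x^2f''(x)=\alpha(1-\alpha)x/(\alpha+(1-\alpha)x)$, which is concave. \eop

\medskip
In the terminology of \cite{KM}, the binary-input Gaussian channel with the same Jeffreys divergence is more capable than the channel with output laws $P$ and $Q$.

\subsection{Jensen-Shannon-Tsallis divergences}

For $r>0$ we have $JS_r(P\|Q)=\E f_r(e^{-S})$, where
\[
f_r(x)=\frac{1+x}{2}\cdot\frac{(1+t)^r+(1-t)^r-2}{2(r-1)},\qquad t=\frac{1-x}{1+x},
\]
and $f_1$ is defined as the limit. Put
\begin{equation}
\Lambda_r(\Sigma)\equiv\E f_r(e^{-Z_\Sigma}),\qquad r_0\equiv\frac{5-\sqrt{17}}{2}=0.438\ldots
\end{equation}
The function $\Lambda_r$ is increasing, since its derivative is the mean of $x^2f_r''(x)>0$ at $x=e^{-Z_\Sigma}$.

\begin{Lem}\label{range}
For $r>0$, the function $w_r(x)=x^2f_r''(x)$ is concave if and only if $r_0\leq r\leq1$. If $0<r<r_0$, then $w_r''(1)>0$.
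\end{Lem}

\textit{Proof}: For any $C^2$ function $\psi$ we have $\frac{d^2}{dx^2}[(1+x)\psi(t)]=4\psi''(t)/(1+x)^3$. Hence
\[
w_r(x)=\frac r{16}(1+x)u_r(t),\qquad u_r(t)=(1+t)^r(1-t)^2+(1-t)^r(1+t)^2,
\]
and $w_r''(x)$ has the sign of $u_r''(t)$. For $|t|<1$,
\[
u_r(t)=2+(r^2-5r+2)t^2+2\sum_{n=4,6,\dots}\left[\binom rn-2\binom r{n-1}+\binom r{n-2}\right]t^n .
\]
If $0<r\leq1$, every bracket is nonpositive, because $(-1)^{j-1}\binom rj\geq0$ for $j\geq1$. In this range the coefficient of $t^2$ is nonpositive exactly when $r\geq r_0$. If $r>1$, then $u_r(1)=u_r'(1)=0$ and $u_r(0)=2$, so $u_r$ is not concave. \eop

\medskip
We can now give the sharp counterpart of (\ref{fm}).

\begin{The}\label{js}
Let $r_0\leq r\leq1$. Every Markov pair satisfies
\begin{equation}
JS_r(P\|Q)\leq\Lambda_r\Big(\frac12J_1(P\|Q)\Big). \label{js1}
\end{equation}
If $q>1$ and $J_q(P\|Q)<\infty$, it also satisfies
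\begin{equation}
JS_r(P\|Q)\leq\Lambda_r\left(\frac{1}{q(q-1)}\log\Big(1+\frac{q-1}{2}J_q(P\|Q)\Big)\right). \label{jsq}
\end{equation}
Both are equalities for every Gaussian pair. For $0<r<r_0$, inequality (\ref{js1}) fails for some ring walk.
\end{The}

\textit{Proof}: Inequality (\ref{js1}) follows from Theorem \ref{fdiv}, Corollary \ref{sym} and Lemma \ref{range}. Next, apply (\ref{order}) to $\varphi(s)=e^{(q-1)s}$ and cancel the factor due to $\Gamma$. This gives
\[
1+(q-1)D_q(P\|Q)=\E e^{(q-1)S}\geq e^{q(q-1)\Sigma},
\]
and the same bound holds for $D_q(Q\|P)$. So the argument of $\Lambda_r$ in (\ref{jsq}) is at least $\Sigma$, with equality for the Gaussian pair. The last assertion follows from Lemma \ref{ring} with $F(s)=-f_r(e^{-s})$, for which $\mathcal L^2F(0)=-w_r''(1)<0$. \eop

\begin{Rem}
For $r=1$, inequality (\ref{js1}) says that no Markov pair lies above the linear response curve of \cite{FC}. As $\Sigma\to\infty$,
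\[
\log2-\Lambda_1(\Sigma)=\frac{e^{-\Sigma/4}}{\sqrt{4\pi\Sigma}}\int_\R e^{s/2-s^2/(4\Sigma)}\log(1+e^{-s})\,ds\sim\sqrt{\frac\pi\Sigma}\,e^{-\Sigma/4}.
\]
The corresponding gap in Crooks' inequality is $\log(1+e^{-\Sigma})\sim e^{-\Sigma}$. To bring $JS_1$ close to $\log2$, a Markov pair therefore needs asymptotically four times the dissipation required by that inequality.
\end{Rem}

\begin{Rem}
With prior odds $c$, the posterior probability of $P$ is $y=1/(1+ce^{-S})$. Consider its Fermi-Dirac-Tsallis entropy $y\ln_r\frac1y+(1-y)\ln_r\frac1{1-y}$, as in \cite{FM}. The mean of this entropy under $(P+cQ)/(1+c)$ is a constant minus $2^{2-r}(1+c)^{-1}\E f_r(ce^{-S})$. By Theorem \ref{fdiv} and Lemma \ref{range}, for $r>0$ the Gaussian pair minimizes this mean among Markov pairs, for every given $\Sigma$ and $c$, exactly when $r_0\leq r\leq1$. For $r>1$ we make no claim about the single value $c=1$.
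\end{Rem}

\section{Uncertainty relations for the entropy production}

Theorem \ref{main} contains (\ref{tur}) for all Markov pairs. One takes $\varphi(s)=s^2$ and $\varphi(s)=e^{-\lambda s}$ with $\lambda<1$; the range $\lambda\geq1$ follows by exchanging $P$ and $Q$. Other convex functions give bounds of a different kind. We write $\|\cdot\|_m$ for the $L^m$ norm and $W$ for a standard normal variable.

\begin{Prop}
For every Markov pair, $m\geq1$ and $u\in\R$,
\begin{equation}
\|S-\Sigma\|_m\geq\sqrt{2\Sigma}\,\|W\|_m-\|\Gamma-2\|_m,\qquad \E(S-u)_+\geq\E(Z_\Sigma-u-2)_+ .
\end{equation}
In particular,
\begin{equation}
\E|S-\Sigma|\geq2\sqrt{\Sigma/\pi}-8e^{-2}.
\end{equation}
\end{Prop}

\textit{Proof}: Since $\E\Gamma=2$, Jensen's inequality and (\ref{order}) give
\[
\|Z_\Sigma-\Sigma\|_m\leq\|Z_\Sigma-\Sigma-(\Gamma-2)\|_m\leq\|S-\Sigma-(\Gamma-2)\|_m .
\]
The first bound follows by the triangle inequality. Likewise,
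\[
\E(Z_\Sigma-2-u)_+\leq\E(Z_\Sigma-\Gamma-u)_+\leq\E(S-\Gamma-u)_+\leq\E(S-u)_+ .
\]
Finally, $\E|W|=\sqrt{2/\pi}$ and $\E|\Gamma-2|=2\rho(-2)=8e^{-2}$. \eop

\medskip
The Gaussian pair shows that the coefficients of $\sqrt\Sigma$ are best possible. Our last result is a stability estimate for the uncertainty relation. It needs no mixing assumption and no long-time limit. The case of exact equality was treated for Langevin processes in \cite{PNRJ}.

\begin{The}\label{stable}
Consider a Markov pair with $\Sigma>0$ and $\Var S=2\Sigma(1+\varepsilon)<\infty$. Then $\varepsilon\geq0$ and
\begin{equation}
\sup_{u\in\R}\big|P(S\leq u)-\Pr(Z_\Sigma\leq u)\big|\leq4\max\left\{\varepsilon^{1/3},(\varepsilon/\Sigma)^{1/5}\right\}. \label{be}
\end{equation}
\end{The}

\textit{Proof}: Let $\Delta(u)\geq0$ be the difference of the two sides of (\ref{put}). The means of $S$ and $Z_\Sigma$ agree. So Taylor's formula gives
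\[
\E\varphi(S-\Gamma)-\E\varphi(Z_\Sigma-\Gamma)=\int\varphi''(u)\Delta(u)\,du
\]
for every $C^2$ function $\varphi$ with bounded second derivative. The choice $\varphi(s)=s^2$ shows that $\int\Delta=\varepsilon\Sigma$. Since $\Delta\geq0$, the choice $\varphi(s)=e^{i\theta s}$ then yields
\[
\big|\E e^{i\theta S}-\E e^{i\theta Z_\Sigma}\big|\leq\theta^2(1+\theta^2)\,\varepsilon\Sigma .
\]
This settles the case $\varepsilon=0$. Otherwise we put $\theta=t/\sqrt{2\Sigma}$ and apply Esseen's smoothing inequality \cite[Section XVI.3]{Fel}. For every $A>0$, it bounds the left side of (\ref{be}) by
\[
\frac1\pi\int_{-A}^A\frac{\varepsilon|t|}{2}\Big(1+\frac{t^2}{2\Sigma}\Big)dt+\frac{24}{\pi\sqrt{2\pi}\,A}
=\frac{\varepsilon A^2}{2\pi}+\frac{\varepsilon A^4}{8\pi\Sigma}+\frac{24}{\pi\sqrt{2\pi}\,A}.
\]
Let $1/A$ be the maximum in (\ref{be}). Then the sum is less than $4/A$. \eop

\section{Concluding remarks}

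The proof of Theorem \ref{main} rests on the positivity of the second-order term in (\ref{second}). Any Skorokhod embedding of $S$ in a Brownian motion with drift yields one factor $\omega$. For the processes considered here the same random time also works in the backward direction, and this yields the second factor. The two factors account for the shape parameter of $\Gamma$.

By the data processing inequality, the upper bounds of Section 3 remain valid when only a function of the trajectory is observed, provided that their right sides refer to the full process. They can therefore be read as lower bounds on the dissipation. Condition (R) uses plain reversal of paths, so systems with variables that change sign under time reversal, such as velocities, are not covered by it.

Our comparison concerns the log-likelihood ratio itself, whereas the variance bound of \cite{HG} holds for every current.

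\begin{OP}
Find a comparison of distributions, analogous to (\ref{order}), for an arbitrary current of a stationary Markov process in terms of its mean and of $\Sigma$.
\end{OP}

\end{document}
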